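# Convergence of Value-Based Policy Teaching via Ascending Offers

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party who does not know an agent's preferences can try out incentives and watch what the agent does. Zhang and Parkes (2008b) gave such a method for Markov Decision Processes. Their main theorem says that it stops after finitely many rounds with a nearly optimal incentive. Their proof removes hypercubes from a bounded space of reward functions. This paper gives a simpler proof that follows a single number. Each time the same target policy meets the same unwanted response, the premium offered for the target has risen by at least $\epsilon$, and a refused premium cannot exceed the agent's cost of switching. The proof needs no perturbation estimate, no packing argument, and no bound on rewards or incentives. For bounded incentives, it also bounds the number of rounds linearly in $1/\epsilon$.

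## Introduction

An employer would like a worker to take the night shift instead of the day shift. She offers a premium, and he declines. If she believes what she has seen, and wants her next offer to succeed with a dollar to spare, she must raise the premium by at least a dollar. This cannot go on forever, because the worker has a price.

*Value-based policy teaching* looks harder than this. An incentive is a vector with one entry per state, the agent plans over an infinite horizon, and the interested party may change both its target and its guess at the agent's reward in every round. Zhang and Parkes (2008b, Theorem 4) proved that their *active indirect elicitation* method nevertheless converges, however the guesses are chosen.

Their argument, given as a sketch, works in the space of rewards. A perturbation estimate shows that a failed guess rules out a hypercube around it. A packing argument in the bounded reward space then limits the number of failures, and a bound on the interested party's value limits the number of successes.

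This paper shows that the employer's reasoning suffices. Among rounds with the same target and the same response, the guess cancels from the constraints, and what remains is an ascending sequence of offers. The resulting proof applies to the original algorithm, with every choice of guesses and every way of breaking ties.

### Related Work

The closest work is that of Zhang and Parkes (2008b). The model, the algorithm and the theorem are theirs, as is the observation that stopping implies near-optimality. The contribution here is the proof of termination. Related elicitation methods, some with logarithmic convergence under further conditions, are studied by Zhang and Parkes (2008a), Zhang, Parkes, and Chen (2009), and Zhang, Chen, and Parkes (2009). To my knowledge, those analyses also measure progress by eliminating regions of a parameter space, though I have not rechecked their full texts.

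In repeated inverse reinforcement learning, Amin, Jiang, and Singh (2017) subtract two optimality inequalities to cancel the known part of the reward, and then use a volume argument on the unknown part. The subtraction below cancels the guess at the unknown part, so no volume argument is needed.

The tools are classical. Subtracting optimality inequalities is standard in revealed preference and implementation theory (e.g., Rochet 1987). Termination through minimum increments is familiar from salary adjustment processes and ascending auctions (Crawford and Knoer 1981; Demange, Gale, and Sotomayor 1986). There the increment is a rule of the procedure, whereas here it follows from consistency with past observations.

## Problem Definition

Fix finite sets $S$ of states and $A$ of actions, a transition function $P$, a discount factor $\gamma\in(0,1)$, and a state $start$. A policy is a map $\pi:S\to A$, with transition matrix $P_\pi$. For a reward $r:S\to\mathbb R$, write

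$$V_r^\pi=\sum_{k\ge0}\gamma^kP_\pi^k\,r,\qquad Q_r^\pi(s,a)=r(s)+\gamma\sum_{s'}P(s,a,s')V_r^\pi(s').$$

Note that $V_r^\pi$ is linear in $r$.

**Definition 1.** A policy $\pi$ is *optimal* for $r$, written $r\in IRL^\pi$, if $V_r^\pi(s)\ge Q_r^\pi(s,a)$ for all $s$ and $a$. It is *$\epsilon$-strictly optimal*, written $r\in IRL_\epsilon^\pi$, if $V_r^\pi(s)\ge Q_r^\pi(s,a)+\epsilon$ for all $s$ and all $a\ne\pi(s)$.

These conditions have their usual meaning for values. For any policy $\sigma$ and state $s$,

$$r\in IRL^\pi\ \Longrightarrow\ V_r^\pi(s)\ge V_r^\sigma(s),\tag{1}$$

$$r\in IRL_\epsilon^\pi\ \text{ and }\ \sigma(s)\ne\pi(s)\ \Longrightarrow\ V_r^\pi(s)\ge V_r^\sigma(s)+\epsilon.\tag{2}$$

Both follow from the standard policy comparison (Howard 1960). Put $d(s)=V_r^\pi(s)-Q_r^\pi(s,\sigma(s))\ge0$. Then $V_r^\pi-V_r^\sigma=d+\gamma P_\sigma(V_r^\pi-V_r^\sigma)$, so $V_r^\pi-V_r^\sigma=\sum_{k\ge0}\gamma^kP_\sigma^kd\ge d$.

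The agent has an unknown reward $R$ in a known set $\mathcal R\subseteq\mathbb R^S$. When offered an incentive $\Delta:S\to\mathbb R$, it follows some optimal policy for $R+\Delta$, which the interested party observes. The interested party has reward $G$ and values a policy at $g(\pi)=V_G^\pi(start)$. Its incentives are subject to limits $D_{max},\Delta_{max}\ge0$.

**Definition 2.** An incentive $\Delta$ is *admissible* for $\pi$ if $V_\Delta^\pi(start)\le D_{max}$ and $0\le\Delta(s)\le\Delta_{max}$ for all $s$.

**Definition 3.** The set $OPT_\epsilon(r,D_{max})$ consists of the pairs $(\Delta,\pi)$ such that $\Delta$ is admissible for $\pi$ and $r+\Delta\in IRL_\epsilon^\pi$.

Zhang and Parkes take $\mathcal R=[-R_{max},R_{max}]^S$. Here $\mathcal R$ may be unbounded, and either incentive limit may be infinite.

## Active Indirect Elicitation

In round $t$, the interested party picks a *guess* $R_t$, an *incentive* $\Delta_t$ and a *target* $\pi_t$, and observes a *response* $\sigma_t$. The index $b$ marks the best round so far.[^1]

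**Algorithm 1** (Zhang and Parkes 2008b)

1. Let $\sigma_0=\pi_0$ be the agent's initial policy. Set $\Delta_0=0$ and $b=0$.
2. For $t=1,2,\dots$, carry out steps 3–6.
3. Choose any $(R_t,\Delta_t,\pi_t)$ with $R_t\in\mathcal R$ that satisfies:
   - *Consistency:* $R_t+\Delta_i\in IRL^{\sigma_i}$ for all $0\le i<t$.
   - *Teachability:* $(\Delta_t,\pi_t)\in OPT_\epsilon(R_t,D_{max})$.
   - *Improvement:* $g(\pi_t)\ge g(\sigma_b)+\kappa$.
4. If there is no such triple, return $\Delta_b$.
5. Offer $\Delta_t$ and observe $\sigma_t$.
6. If $g(\sigma_t)>g(\sigma_b)$, set $b=t$.

The original theorem calls the output admissible without naming a policy. The algorithm enforces admissibility for the target. To obtain it for the response as well, step 6 needs a *budget check*: update $b$ only if $\Delta_t$ is also admissible for $\sigma_t$ (see Example 2). One proof covers both versions.

**Theorem 1.** *(Zhang and Parkes 2008b, Theorem 4) Let $\epsilon,\kappa>0$. Every run of Algorithm 1 stops after finitely many rounds. The returned incentive $\Delta_b$ is admissible for its target, and the policy $\sigma_b$ that it induced satisfies*

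$$g(\sigma_b)\ge g(\pi)-\kappa\qquad\text{for all }(\Delta,\pi)\in OPT_\epsilon(R,D_{max}).$$

*The same holds with the budget check, and then $\Delta_b$ is also admissible for $\sigma_b$.*

*Proof.* There are finitely many policies. For termination, it therefore suffices to show that each pair $(\pi,\sigma)$ occurs as target and response in only finitely many rounds $t\ge1$.

A pair $(\pi,\pi)$ occurs at most once. Such a round passes the budget check, if there is one, so $g(\sigma_b)\ge g(\pi)$ from then on, and improvement excludes $\pi$ as a target.

For $\pi\ne\sigma$, fix a state $s$ where they differ, and define the linear function

$$f(r)=V_r^\pi(s)-V_r^\sigma(s).$$

If the pair occurs in rounds $i<j$, then (1) and (2) give

$$\begin{aligned}
f(R_j)+f(\Delta_j)&\ge\epsilon &&\text{by teachability in round } j,\\
f(R_j)+f(\Delta_i)&\le0 &&\text{by consistency with round } i,\\
f(R)+f(\Delta_j)&\le0 &&\text{because the agent chose }\sigma\text{ in round } j.
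\end{aligned}$$

Hence

$$f(\Delta_i)+\epsilon\ \le\ f(\Delta_j)\ \le\ -f(R).\tag{3}$$

Along these rounds, $f(\Delta_t)$ rises by at least $\epsilon$ each time and never exceeds $-f(R)$. So there are finitely many of them.

When the algorithm stops, take any $(\Delta,\pi)\in OPT_\epsilon(R,D_{max})$. The triple $(R,\Delta,\pi)$ satisfies consistency and teachability, so it must fail improvement: $g(\pi)<g(\sigma_b)+\kappa$. Finally, $\Delta_0=0$ is admissible for every policy, and for $b\ge1$ the admissibility claims are enforced by teachability and the budget check. □

In the terms of the introduction, $f(\Delta)$ is the premium offered for $\pi$ over $\sigma$, and $-f(R)$ is the agent's price.

### Number of Elicitation Rounds

Counting hypercubes gives a bound that grows like $\epsilon^{-|S|}$ when the other parameters are fixed. Inequality (3) lowers the exponent to one, although the bound remains exponential in $|S|$.

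**Corollary 1.** *Algorithm 1 makes at most*

$$|A|^{2|S|}\left(1+\frac{2\Delta_{max}}{\epsilon(1-\gamma)}\right)$$

*offers, for every $\mathcal R$ and every $\kappa>0$.*

*Proof.* There are $|A|^{2|S|}$ pairs of policies. A pair $(\pi,\pi)$ occurs at most once. For any other pair, the premiums are at least $\epsilon$ apart by (3), and $|f(\Delta_t)|\le\Delta_{max}/(1-\gamma)$. □

## Examples

Two examples mark the limits of these results. In both, $S=A=\{1,\dots,n\}$, action $a$ leads to state $a$ from every state, $\gamma=1/2$, and $start=1$. The policy "always go to $a$" has value $r(1)+r(a)$ at the start, and its slack over an action $a'$ is $(r(a)-r(a'))/2$. It is therefore optimal when $r(a)$ is a largest entry of $r$, and $\epsilon$-strictly optimal when $r(a)$ leads by at least $2\epsilon$.

**Example 1** (the order $1/\epsilon$ is attained). Let $n=2$, $R=(0,-1)$, $G=(0,1)$ and $R_{max}=\Delta_{max}=D_{max}=\kappa=1$. Let $\epsilon=1/(2m)$ for a positive integer $m$. In round $t\le m$, target state 2 with

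$$R_t=\left(0,-\tfrac{t-1}{m}\right),\qquad \Delta_t=\left(0,\tfrac tm\right).$$

The agent stays at state 1 whenever $t<m$, so improvement holds in each of these rounds. Consistency holds because $R_t(2)+\Delta_i(2)\le0$ for $i<t$. Teachability holds because $R_t(2)+\Delta_t(2)=2\epsilon$ and the target costs $t/m\le1$. The run makes at least $m=1/(2\epsilon)$ offers.

**Example 2** (admissibility for the response needs the budget check). Let $n=3$, $R=(0,-1,-1)$, $G=(0,1,2)$, $R_{max}=\Delta_{max}=2$, $D_{max}=\kappa=1$ and $\epsilon=1/2$. The agent initially stays at state 1. A valid first round targets state 2, at cost 1, with $R_1=(0,0,-2)$ and $\Delta_1=(0,1,2)$.

The agent faces $R+\Delta_1=(0,0,1)$ and goes to state 3. This gives the largest possible value of $g$, so without the check the algorithm returns $\Delta_1$. The cost under the agent's actual policy is $2>D_{max}$.

## Discussion: What Convergence Requires

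The hypercube argument needs nearby rewards to behave alike, and it needs the guesses to lie in a bounded set. Replacing the packing step with a convergent subsequence would keep both requirements. The proof above has neither, because it never compares two guesses. It tests one guess against two incentives, and the agent's true reward supplies the ceiling.

The argument also uses little about Markov Decision Processes. It needs a finite set of behaviors, values that are additive in reward and incentive, and the comparisons (1) and (2). It therefore applies unchanged to rewards on state-action pairs, and to any other admissibility rule that allows the zero incentive.

## Conclusions

Active indirect elicitation converges because a repeated refusal forces a higher offer, and refused offers are bounded by the agent's price. This proves the theorem of Zhang and Parkes without its boundedness assumptions. It also shows that, with bounded incentives and arbitrary guesses, the worst-case number of rounds has order $1/\epsilon$ when the other parameters are fixed. The best dependence on the number of states is not determined here.

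[^1]: In the original notation, $\Delta_b$ is $\Delta_{best}$ and $g(\sigma_b)$ is $V_G^{max}$. Zhang and Parkes implement teachability and improvement through their constraints (6)–(19) and (22), whose binary variables encode $\pi_t$. At $a=\pi_t(s)$, their (6)–(14) are the Bellman equations of $\pi_t$ for $R_t+\Delta_t$, $G$ and $\Delta_t$. Their (15), (16) and (19) then state teachability, and (22) states improvement. Conversely, given these two conditions, the true value functions satisfy the remaining rows. Their (7) follows from strictness, and the big-M constants, set using $R_{max}$, are large enough because $|V_r^\pi(s)-Q_r^\pi(s,a)|\le(\max r-\min r)/(1-\gamma)$.
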